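# Principal optimal transport directions for high-dimensional log-concave predictors: a Gaussian limit and a sharp consistency criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

The principal optimal transport direction method (POTD) reduces dimension using the displacements of the Brenier map between two classes. It was designed to avoid the usual conditions on the predictors, but its population target need not be a sufficient subspace. We determine this target as the dimension grows, for every isotropic log-concave predictor law, a fixed link function and a uniformly random index space of fixed dimension. The Brenier map is asymptotically described by an infinite-dimensional Gaussian transport problem, which depends on the predictors through one spectral measure. It follows that POTD is asymptotically correct for all nondegenerate links if and only if the autocovariance matrices of the predictors' Langevin diffusion are asymptotically scalar. This holds for cubes, simplices and i.i.d. coordinates, and it can fail for independent coordinates. Applying POTD twice removes the restriction. Under a coverage condition that is automatic for nonconstant single-index links, two passes find the structure dimension and recover the index space to any prescribed accuracy. All results concern the population version of the method.

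## 1 Introduction

Let $X\in\mathbb R^p$ be a predictor and $Y\in\{0,1\}$ a label. Sufficient dimension reduction (SDR) looks for the column space $\mathcal S(B)$ of a $p\times r$ matrix with
$$P(Y=1\mid X)=\eta(B^TX),\tag{1}$$
where the link $\eta$ is unknown. Sliced inverse regression (SIR) [17] and sliced average variance estimation (SAVE) use one or two conditional moments of $X$, and can miss directions. Meng, Yu, Zhang, Ma and Zhong [19] proposed comparing the whole class distributions. Let $\mu_y$ be the law of $X$ given $Y=y$, and let $T$ be the Brenier map from $\mu_0$ to $\mu_1$. POTD returns the matrix $V_r$ of the $r$ leading eigenvectors of
$$\Sigma=\int (T(x)-x)(T(x)-x)^T\,d\mu_0(x).$$

Theorem 1 of [19] asserts that, for error-free labels, $V_r$ spans the central subspace whenever that subspace exists and there is an eigengap. An example shows that more is needed. Take two equally likely classes:

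I) $X$ is uniform on $[-1,0]\times[0,1]^{p-1}$;

II) $X$ is uniform on the translate of this cube by $d=e_1+e_2/2$.

The label is determined by the sign of $X_1$. But $T$ is the translation by $d$, so POTD returns $d^TX$, in which the classes overlap. Whitening leaves this output unchanged. The argument in [19] uses independence of $Y$ and the component of $X$ orthogonal to $\mathcal S(B)$. That holds for standard Gaussian predictors, but does not follow from (1).

Moment methods have a similar difficulty with the linearity condition. The classical answer is the theorem of Hall and Li [12]: in high dimension, linearity nearly holds for most index directions. We ask whether optimal transport has the same protection. Gaussianity of projections does not settle this, because $T$ depends on the full $p$-dimensional geometry.

**Our contributions.** We consider isotropic log-concave predictors with $p\to\infty$, fixed $r$ and $\eta$, and uniformly random $B$.

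1. We identify the limit of the transport cost and an $L^2$ approximation of the Brenier map itself (Theorem 1). The link may be discontinuous, and the labels noisy or error-free.
2. We give a necessary and sufficient condition on the predictors for POTD to be asymptotically correct for all nondegenerate links (Theorem 2). In particular, the Hall–Li phenomenon can fail for optimal transport.
3. We show that two passes of POTD work for every such predictor law, provided no nonzero linear combination of the indices is independent of the label in the Gaussian model (Theorem 3).

## 2 Preliminaries

**Sufficient dimension reduction.** Typical projections of high-dimensional vectors are nearly Gaussian under mild conditions [8], and in particular for log-concave laws [13]. Hall and Li [12] treated conditional means and Leeb [16] conditional variances. These results support SIR and SAVE, but say nothing about transport maps. Zeng and Bura [24] use optimal transport for SDR in a different way, by transporting the response conditionally on the predictor.

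**Optimal transport methods.** The spiked transport model [20] assumes that the two laws differ only on a subspace that is independent of its complement. Baptista, Hosseini and Hsu [4] show for Gaussian pairs that a low-rank perturbation need not have a low-rank transport map. Our limit problem resembles transport on Wiener space [9], with a weaker norm than the Cameron–Martin norm. Passing to the limit through nearly isometric quotients is in the spirit of [10]. We know of no earlier description of the Brenier map in model (1) for general log-concave predictors.

We use the following standard bound [1, Theorem 8.3.1]. If $h_t\rho$ is a weakly continuous curve of probability measures and $\frac d{dt}\int\phi h_t\,d\rho=\int\nabla\phi\cdot j_t\,d\rho$ for all $\phi\in C_c^\infty(\mathbb R^p)$, then
$$W_2(h_0\rho,h_1\rho)\le\int_0^1\Big(\int |j_t|^2/h_t\,d\rho\Big)^{1/2}dt.\tag{2}$$

**Log-concave measures.** Let $\rho$ be log-concave and isotropic, that is, centered with identity covariance. Let $A$ be the self-adjoint operator on $L^2(\rho)$ defined by $\int vAu\,d\rho=\int\nabla u\cdot\nabla v\,d\rho$ for all $v\in H^1(\rho)$. Then $-A$ generates the Langevin diffusion, reflected at the boundary of the support. The space $C_c^\infty(\mathbb R^p)$ is dense in $H^1(\rho)$ [5]. We use three inequalities:
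$$|\nabla e^{-tA}u|^2\le e^{-tA}|\nabla u|^2,\qquad \int\|\nabla^2u\|_F^2\,d\rho\le\int(Au)^2d\rho,\tag{3}$$
$$\operatorname{Var}_\rho u\le K\int|\nabla u|^2d\rho.\tag{4}$$
The first in (3) is the Bakry–Émery estimate, for $u\in H^1(\rho)$ [2]. The second is the integrated Bochner inequality, for $u$ in the domain of $A$ [11].

Inequality (4), with a universal constant $K\ge1$, is the recently proved Kannan–Lovász–Simonovits conjecture [7, Theorem 1.1]; see also [3]. A reader who prefers not to rely on these preprints may take (4) as a hypothesis. It is classical for products of isotropic log-concave laws on the line. It implies dimension-free bounds on all moments of centered 1-Lipschitz functions.

Throughout, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ is the $L^2(\rho)$ norm. For matrices with $r$ orthonormal columns, $\|\sin(V,B)\|_F=\|(I-BB^T)V\|_F$.

## 3 Motivation and methodology

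If $\mu_1-\mu_0=h\rho$ with $h$ small, the displacement is close to $\nabla A^{-1}h$ [21]. For Gaussian $\rho$, the operator $A$ preserves functions of $B^Tx$. In general it does not, so we track everything that $A$ produces from $B^Tx$.

**Features.** Let $\iota(x)=x$. For a bounded Borel function $\varphi$ on $[0,\infty)$, apply $\varphi(A)$ coordinatewise and define
$$F_\varphi=\varphi(A)\iota,\qquad C_\varphi=\int \iota F_\varphi^T\,d\rho,\qquad \int\varphi\,d\sigma_p=\frac1p\operatorname{tr}C_\varphi .$$
The matrix $C_\varphi$ is symmetric, has norm at most $\|\varphi\|_\infty$, and is positive semidefinite if $\varphi\ge0$. The probability measure $\sigma_p$ is supported on $[1/K,\infty)$ and has mean one. It is the averaged spectral measure of the coordinates used by Klartag and Lehec [14]. Their thin-shell theorem [15] rests on a bound for $\int\lambda^{-1}d\sigma_p$.

Put $\varphi_j(\lambda)=(1+\lambda)^{-j}$, and write $F_j,C_j$ for $F_{\varphi_j},C_{\varphi_j}$. By (3), each $F_j$ is 1-Lipschitz. Our features are
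$$\xi_j(x)=B^TF_j(x),\qquad \xi=(\xi_j)_{j\ge0}\in\mathcal Z:=(\mathbb R^r)^{\mathbb N_0},$$
so that $\xi_0=B^Tx$.

Let $\mathcal P=\operatorname{span}\{\varphi_j:j\ge0\}$ and $\mathcal P_0=\operatorname{span}\{\varphi_j:j\ge1\}$. For $z\in\mathcal Z$ and $\varphi=\sum a_j\varphi_j$, write $z[\varphi]=\sum a_jz_j$. If $\varphi\in\mathcal P_0$, then $\lambda\varphi\in\mathcal P$ and $A\xi[\varphi]=\xi[\lambda\varphi]$.

**The limit problem.** Suppose $\sigma_p\to\sigma$ weakly. This always holds along a subsequence, since each $\sigma_p$ has mean one. Let $\gamma$ be the centered Gaussian law on $\mathcal Z$ with
$$E\,z[\varphi]z[\psi]^T=\Big(\int\varphi\psi\,d\sigma\Big)I_r .$$
Let $Z\sim\gamma_{(r)}:=N(0,I_r)$. Put $\pi_1=E\eta(Z)=1-\pi_0$, $f_1=\eta/\pi_1$ and $f_0=(1-\eta)/\pi_0$. The limit classes are $\gamma_y=f_y(z_0)\gamma$.

Let $\mathbb H=L^2(\lambda\sigma;\mathbb R^r)$. If $d\in\mathcal Z$ satisfies
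$$d[\varphi]=\int\lambda\varphi\,\hat d\,d\sigma\quad\text{for all }\varphi\in\mathcal P_0\tag{5}$$
for some $\hat d\in\mathbb H$, set $\|d\|_*=\|\hat d\|_{\mathbb H}$. Otherwise set $\|d\|_*=\infty$. The limit problem is
$$\mathsf W^2=\min\{E\|z'-z\|_*^2:\ z\sim\gamma_0,\ z'\sim\gamma_1\}.\tag{6}$$
For Gaussian predictors, $\sigma=\delta_1$ and (6) is ordinary transport on $\mathbb R^r$.

**Two passes.** We will see that the leading eigenvectors of $\Sigma$ are close to combinations of the columns of $C_0B,C_1B,\dots$. They may leave $\mathcal S(B)$. However, the projection of $X$ on them is asymptotically Gaussian, jointly with $B^TX$. This suggests running the method again on the projected predictor.

> **Algorithm 1: Two-pass POTD (population version)**
>
> **Input:** the law of $(X,Y)$ and a threshold $\tau>0$.
>
> 1. Let $U$ collect orthonormal eigenvectors of $\Sigma$ with eigenvalues above $\tau$.
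> 2. Compute the displacement matrix $\Sigma'$ of $(U^TX,Y)$. Let $U'$ collect its orthonormal eigenvectors with eigenvalues above $\tau$.
>
> **Output:** $\widetilde V=UU'$.

**Estimation of structure dimension.** The algorithm does not take $r$ as an input. It estimates $r$ by the number of columns of $\widetilde V$.

## 4 Theoretical results

We use the following conditions.

**(H.1)** For each $p$, the law $\rho=\rho_p$ of $X$ is isotropic and log-concave.

**(H.2)** Model (1) holds with fixed $r$ and a fixed Borel link $\eta:\mathbb R^r\to[0,1]$ with $0<\pi_1<1$. The matrix $B$ is uniformly distributed among $p\times r$ matrices with orthonormal columns, independently of $X$.

**(H.3)** For every $b\ne0$, the linear form $u\mapsto b^Tu$ has different laws under $f_0\gamma_{(r)}$ and $f_1\gamma_{(r)}$.

**(H.4)** We have $0<\eta<1$ almost everywhere, and there is no direction along which $\eta$ is almost everywhere constant.

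Conditions (H.3) and (H.4) are alternative nondegeneracy conditions. The first allows error-free labels, and for $r=1$ it only requires that $\eta$ is not almost everywhere constant. The second allows noisy parities and other symmetric links that violate (H.3).

The objects $\mu_y,T,\Sigma$ are computed conditionally on $B$. All limits are as $p\to\infty$, in probability with respect to $B$. Proofs are in the Supplementary Material.

**Theorem 1.** *Assume (H.1), (H.2) and $\sigma_p\to\sigma$. Put $\kappa=\int\lambda^{-1}d\sigma$.*

*(a) Problem (6) has a unique optimal coupling. It is induced by an essentially injective map $\mathsf T$, and $\mathsf W^2\le\kappa W_2^2(f_0\gamma_{(r)},f_1\gamma_{(r)})$.*

*(b) We have $W_2(\mu_0,\mu_1)\to\mathsf W$. The law of $(\xi,\xi\circ T)$ under $\mu_0$ converges weakly to that of $(z,\mathsf Tz)$ under $\gamma_0$.*

*(c) Let $\mathsf D(z)\in\mathbb H$ represent $\mathsf Tz-z$ as in (5). For bounded continuous $u_1,\dots,u_m:\mathcal Z\to\mathbb R^r$ depending on finitely many coordinates,*
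$$\int\Big|T(x)-x-\sum_{j=1}^m\nabla\xi_j(x)^Tu_j(\xi(x))\Big|^2d\mu_0\ \longrightarrow\ \int\Big\|\mathsf D(z)-\sum_{j=1}^m u_j(z)\varphi_j\Big\|_{\mathbb H}^2d\gamma_0 .$$
*The right side can be made arbitrarily small.*

*(d) For each $\varepsilon>0$ there are an integer $m$ and a matrix $\mathcal M$, independent of $p$ and $B$, such that $H=(C_0B,\dots,C_mB)$ satisfies $P(\|\Sigma-H\mathcal MH^T\|\le\varepsilon)\to1$.*

Let $(L_t)$ be the stationary Langevin diffusion of $\rho$, and let $C(t)=E\,L_0L_t^T=C_{\exp(-t\lambda)}$. Call the sequence $(\rho_p)$ *dynamically isotropic* if
$$\frac1p\Big\|C(t)-\frac{\operatorname{tr}C(t)}pI\Big\|_F^2\to0\quad\text{for every }t>0.\tag{7}$$
Whitening gives $C(0)=I$ and $C'(0)=-I$, but does not imply (7).

**Theorem 2.** *Under (H.1), the following statements about models satisfying (H.2) are equivalent.*

*(i) The sequence $(\rho_p)$ is dynamically isotropic.*

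*(ii) For every $r$ and every link, $\|(I-BB^T)\Sigma\|\to0$.*

*(iii) For every $r$ and every link satisfying (H.3) or (H.4), $\|\sin(V_r,B)\|_F\to0$.*

*(iv) For $r=1$ and every nonconstant continuous link with values in $[1/4,3/4]$, $\|\sin(V_1,B)\|_F\to0$.*

The next theorem needs neither (7) nor convergence of $\sigma_p$.

**Theorem 3.** *Assume (H.1)–(H.3), and let $\varepsilon>0$. There is $\tau_0>0$, depending only on $\eta$ and $\varepsilon$, such that for each fixed $\tau\in(0,\tau_0]$, with probability tending to one, $\widetilde V$ has exactly $r$ columns and*
$$\|\sin(\widetilde V,B)\|_F\le\varepsilon .$$
*With probability tending to one, the first pass retains at most $c_\eta/\tau$ directions, where $c_\eta$ depends only on $\eta$.*

## 5 Examples

**Homogeneous predictors.** The symmetric matrix $C(t)$ commutes with every orthogonal symmetry of $\rho$. It is therefore scalar if these symmetries have no nontrivial invariant subspace. This covers cubes, regular simplices and $\ell_q$ balls. For product laws $C(t)$ is diagonal, and for i.i.d. coordinates it is scalar. By Theorem 2, one pass suffices in all these cases.

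**The cube.** For the uniform law on $[-\sqrt3,\sqrt3]$, the solution of $Au=x$ has $u'=(3-x^2)/2$. Hence $\kappa=E(u')^2=6/5$ for the cube.

For any $\sigma$, approximating the constant $1$ in (5) gives $(\mathsf Tz)_0-z_0=\int\lambda\mathsf D(z)\,d\sigma$. If $a$ is the mean of this vector, then (5) also gives $E\mathsf D=a/\lambda$. The quadratic form $\|v\|_{\mathbb H}^2-|\int\lambda v\,d\sigma|^2$ is nonnegative, because $\int\lambda\,d\sigma\le1$. Theorem 1 and Jensen's inequality therefore give
$$\lim\operatorname{tr}\{(I-BB^T)\Sigma\}\ge(\kappa-1)|a|^2 .$$

Take the cube, $r=1$ and $Y=1\{B^TX>0\}$. Then $|a|^2=8/\pi$ and $\mathsf W^2\le\frac65(2+4/\pi)$. So more than one eighth of the squared displacement is orthogonal to the index, although $V_1$ is consistent and every other eigenvalue tends to zero. In particular, the rule of [19] that retains a fixed share of the singular values selects a diverging dimension at the population level.

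**Heterogeneous predictors.** Let the coordinates be independent, half standard Gaussian and half uniform on $[-\sqrt3,\sqrt3]$. The diagonal entries of $C(t)$ equal $e^{-t}$ on the first half. On the second half they equal a strictly larger constant, by Jensen's inequality. Thus (7) fails, and there is a continuous single-index link for which the leading POTD direction is inconsistent. These predictors satisfy the conditions of [16], so the linearity and constant variance conditions hold asymptotically. Theorem 3 also applies to them.

## Broader impact

The results show when class-to-class transport can be trusted to find a typical index space, and how to correct it otherwise. They are asymptotic population statements and give no sample-size guarantee. We leave open rates in $p$, growing $r$, predictors that are not log-concave, and whether (H.4) can replace (H.3) in Theorem 3.

# Supplementary Material

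## A Technical lemmas

From now on, $X_0\sim\mu_0$, $D=T(X_0)-X_0$ and $X_t=X_0+tD$ for $0\le t\le1$.

**Lemma 1.** *(a) If $g,g'$ are probability densities relative to $\rho$ with $\|g\|_2,\|g'\|_2\le M$, then $W_2(g\rho,g'\rho)\le5(KM\|g-g'\|_2)^{1/2}$.*

*(b) If $\mu_0,\mu_1\le M\rho$, then the law of $X_t$ is at most $M\rho$. For each $v\in H^1(\rho)$ and each $t$, almost surely,*
$$v(X_t)-v(X_0)=\int_0^t\nabla v(X_s)\cdot D\,ds.\tag{8}$$

*Proof.* (a) Linear interpolation from $g$ to $g'$ has flux $\nabla A^{-1}(g'-g)$, whose $L^2$ norm is at most $\sqrt K\|g-g'\|_2$. By (2), $W_2(g\rho,\rho)\le2\sqrt KM$. Put $g^\epsilon=(1-\epsilon)g+\epsilon$. Convexity of $W_2^2$ gives $W_2(g\rho,g^\epsilon\rho)\le2M\sqrt{K\epsilon}$, and likewise for $g'$. Also, (2) gives $W_2(g^\epsilon\rho,g'^\epsilon\rho)\le\sqrt{K/\epsilon}\,\|g-g'\|_2$. Take $\epsilon=\|g-g'\|_2/(2M)$.

(b) Let $h_t$ be the density of $X_t$ relative to $\rho$. The function $t\mapsto\rho(X_t)\det((1-t)I+t\nabla T(X_0))$ is log-concave. The Jacobian equation [18] then gives $h_t(X_t)\le h_0(X_0)^{1-t}h_1(X_1)^t\le M$. Identity (8) holds for $v\in C_c^\infty$. By the density bound, both sides are continuous from $H^1(\rho)$ to $L^1$. ∎

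The next lemma says that the features become Gaussian and that their gradients acquire constant inner products. Place the matrices $B=B_p$ on one probability space.

**Lemma 2.** *Every subsequence of dimensions has a further subsequence along which $\sigma_p$ converges to some $\sigma$ and, for almost every $(B_p)$, the following hold.*

*(a) $\int f(\xi_0)\Phi(\xi)\,d\rho\to\int f(z_0)\Phi(z)\,d\gamma$ whenever $f$ is bounded and Borel, and $\Phi$ is a continuous function of finitely many coordinates with polynomial growth.*

*(b) For $X\sim\rho$, the sequence $(B^TC_jX)_{j\ge0}$ converges in law to a centered Gaussian sequence.*

*(c) For $\varphi,\psi\in\mathcal P_0$, the uniformly bounded matrices $\nabla\xi[\varphi]\nabla\xi[\psi]^T$ converge in $L^2(\rho)$ to $(\int\lambda\varphi\psi\,d\sigma)I_r$.*

*(d) For $\varphi\in\mathcal P_0$, $\ \sup_{|w|\le1}\|\nabla\xi[\varphi]w-B^TC_{\lambda\varphi}w\|_2\to0$.*

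*Proof.* Pass to a subsequence along which $\sigma_p$ and all the numbers $p^{-1}\operatorname{tr}(C_jC_k)$ converge. It suffices to prove convergence in probability of countably many quantities and then extract a diagonal subsequence.

The maps $F_j$, and the maps $N\iota$ with $\|N\|\le1$, are centered and 1-Lipschitz, with covariance at most $I$. For two such maps $F,G$ and independent $X,X'\sim\rho$, inequality (4) and a direct computation give
$$\operatorname{Var}\frac{F(X)\cdot G(X)}p\le\frac{4K}p,\qquad E\Big(\frac{F(X)\cdot G(X')}p\Big)^2\le\frac1p.\tag{9}$$

For (a) and (b) we use the two-copy argument of [8]. Write $B=\Gamma(\Gamma^T\Gamma)^{-1/2}$ with $\Gamma$ a standard Gaussian matrix. Since $\Gamma^T\Gamma/p\to I_r$, we may replace $B$ by $\Gamma/\sqrt p$. Given $X,X'$, the projections of finitely many of our maps at these two points are jointly Gaussian. By (9), their covariance converges in probability to a block diagonal matrix with two equal blocks. Hence the $\rho$-integral of a bounded continuous test function has mean tending to its Gaussian value and variance tending to zero. This proves weak convergence in (a) and (b).

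Uniform moment bounds allow polynomial growth. The vector $B^TX$ is isotropic and log-concave, so its density is bounded in terms of $r$. Lusin's theorem therefore allows the Borel factor $f$.

Now let $F=F_j$ with $j\ge1$, and let $G$ be $F_k$ with $k\ge1$ or $N\iota$ with $\|N\|\le1$. Put $g=p^{-1}\operatorname{tr}(\nabla F\nabla G^T)$. We claim that
$$\operatorname{Var}_\rho g\le6\sqrt{K/p}.\tag{10}$$
We have $|g|\le1$. By (3), $\int\|\nabla^2F\|_F^2\,d\rho\le p$, and the same bound holds for $G$. Thus $\|\nabla g\|_2\le2$. Put $s=g-\int g\,d\rho$. Integration by parts, justified by truncating the coordinates of $G$, gives
$$\operatorname{Var}_\rho g=\frac1p\int s\,G\cdot AF\,d\rho-\frac1p\int G^T\nabla F\,\nabla s\,d\rho .$$
Since $AF=F_{j-1}-F_j$ and $s$ is centered, (9) bounds the first term by $4\sqrt{K/p}$. The second is at most $2/\sqrt p$ in absolute value. This proves (10).

For a uniform frame $B$ and any matrix $N$, we have the standard estimate
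$$E_B\big\|B^TNB-p^{-1}(\operatorname{tr}N)I_r\big\|_F^2\le c_r\|N\|^2/p.\tag{11}$$
For $G=F_k$ the mean of $g$ is $\int\lambda\varphi_j\varphi_k\,d\sigma_p$. So (10) and (11) prove (c).

Finally, $\int\nabla F_j\,d\rho=C_{\lambda\varphi_j}$ by integration by parts. Put $N(x)=\nabla F_j(x)-C_{\lambda\varphi_j}$, so that $\|N(x)\|\le2$. The fourth power of the supremum in (d) is at most
$$\Big\|\int N^TBB^TN\,d\rho\Big\|_F^2=\iint\|B^TN(x)N(x')^TB\|_F^2\,d\rho(x)\,d\rho(x').$$
Apply (11), and then (10) with $G=N(x')\iota/2$ for fixed $x'$. The expectation over $B$ is $O(p^{-1/2})$, which proves (d). ∎

To prove convergence in probability, it is enough to argue along such a subsequence with a fixed realization of $(B_p)$. We do so below. By Lemma 2(a), $\mu_y$ is a constant tending to one times $f_y(\xi_0)\rho$. Thus $\xi_\#\mu_y\to\gamma_y$, and eventually $\mu_y\le M\rho$ for a constant $M=M(\eta)$.

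## B Proof of Theorem 1

By the Weierstrass theorem, $\mathcal P$ is dense in $L^2(\sigma)$. Since $(1+\lambda)\mathcal P_0=\mathcal P$, the space $\mathcal P_0$ is dense in $L^2((1+\lambda)^2\sigma)$. By truncation it is also dense in $L^2(\sigma)$, $L^2(\lambda\sigma)$ and $L^2((1+\lambda)\sigma)$.

It follows that $\hat d$ in (5) is unique. Under $\gamma$, the variable $z[\varphi]$ extends by continuity to all $\varphi\in L^2(\sigma)$, and $z_0$ is almost surely a function of $(z_j)_{j\ge1}$. Superscripts will denote components in $\mathbb R^r$.

### B.1 The limit problem

By the Riesz representation theorem,
$$\|d\|_*^2=\sum_{a=1}^r\sup_{\varphi\in\mathcal P_0}\Big\{2d^a[\varphi]-\int\lambda\varphi^2d\sigma\Big\}.$$
The cost is therefore lower semicontinuous, and a minimizer exists [23, Theorem 4.1].

Put $c_j=\int\varphi_j\,d\sigma$. Under both classes, the residuals $z_j-c_jz_0$ are independent of $z_0$ and have the same law. Couple $z_0,z_0'$ optimally and keep the residuals fixed. Then $\hat d=(z_0'-z_0)/\lambda$, which gives the bound in (a).

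An optimal plan of finite cost, for a Borel cost with values in $[0,\infty]$, is concentrated on a cyclically monotone Borel set $\mathcal G$ [6, Theorem 1]. We may assume that the cost is finite on $\mathcal G$. We adapt the classical argument that monotone relations are almost everywhere single-valued.

Fix $a$ and a function $\varphi\in\mathcal P_0$ that is nonzero in $L^2(\sigma)$. Define $h=h_{\varphi,a}\in\mathcal Z$ by $h[\psi]=e_a\int\lambda\varphi\psi\,d\sigma$. Then $\langle d,h\rangle_*=d^a[\varphi]$ whenever $\|d\|_*<\infty$. Regression on $z^a[\lambda\varphi]$ shows that $z=th+z^\circ$ under $\gamma$, with $t$ a nondegenerate Gaussian independent of $z^\circ$.

If $(z,z')$ and $(z+th,z'')$ belong to $\mathcal G$, monotonicity gives
$$t\,(z''-z')^a[\varphi]\ge0 .$$
On each line parallel to $h$, therefore, only countably many points have two partners with different values of $z'^a[\varphi]$. The set of these points is analytic, and it is $\gamma$-null by Fubini's theorem.

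Apply this to all $a$ and all $\varphi_j$ with $j\ge1$. We find that every optimal plan is induced by a map. Averaging two optimal plans proves uniqueness, and exchanging the classes proves essential injectivity. This proves (a).

### B.2 The upper bound

We show that $\limsup W_2(\mu_0,\mu_1)\le\mathsf W$. Fix $\delta\in(0,1)$, and let $(z,z')$ have the optimal law.

*Step 1: finitely many spectral bands.* Among the intervals $K^{-1}[(1+\delta)^i,(1+\delta)^{i+1})$, $i\ge0$, list those of positive $\sigma$-mass as $I_1,I_2,\dots$. Put
$$\chi_k=1_{I_k}/\sqrt{\sigma(I_k)},\qquad q_k=\int\lambda^{-1}\chi_k^2\,d\sigma,\qquad \zeta=(z[\chi_k])_{k\le m},$$
and define $\zeta'$ from $z'$ in the same way. Under $\gamma$, the vector $\zeta$ is standard Gaussian.

Since $\gamma_y\le M\gamma$, identity (5) for $z'-z$ extends almost surely to $\varphi=\chi_k$. Also $q_k\int\lambda\chi_k^2\,d\sigma\le1+\delta$. The Cauchy–Schwarz inequality gives
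$$E\sum_kq_k|\zeta_k'-\zeta_k|^2\le(1+\delta)\mathsf W^2 .$$
The densities of $\zeta,\zeta'$ relative to the standard Gaussian are $E_\gamma[f_y(z_0)\mid\zeta]$, $y=0,1$. They converge to $f_y(z_0)$ in $L^2(\gamma)$ as the bands are exhausted, because $z_0=\sum_k\sqrt{\sigma(I_k)}\,z[\chi_k]$.

*Step 2: a smooth path.* Take enough bands, and condition $(\zeta,\zeta')$ on a large ball. Interpolate linearly, and add a small independent noise with a $C_c^\infty$ density. Let $g_t$ and $J_t=(J_{t,k})_k$ be the resulting density and flux, relative to the standard Gaussian. They are jointly smooth and compactly supported, and
$$\partial_tg_t=\zeta\cdot J_t-\operatorname{div}J_t .$$
Using Jensen's inequality for the action, we can arrange that
$$\int_0^1E_\gamma\frac{\sum_kq_k|J_{t,k}(\zeta)|^2}{g_t(\zeta)}\,dt\le(1+2\delta)\mathsf W^2,\qquad \|g_y(\zeta)-f_y(z_0)\|_{L^2(\gamma)}\le\delta\quad(y=0,1).\tag{12}$$

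*Step 3: lifting the path.* Choose $\alpha_k,\beta_k\in\mathcal P_0$ within $\epsilon$ of $\chi_k$ and $\chi_k/\lambda$, respectively, in $L^2((1+\lambda)^2\sigma)$. Constants in $O(\epsilon)$ may depend on the choices in Steps 1 and 2. Put
$$\zeta^p=(\xi[\alpha_k])_{k\le m},\qquad j_t=\sum_k\nabla\xi[\beta_k]^TJ_{t,k}(\zeta^p).$$
For $\phi\in C_c^\infty(\mathbb R^p)$ and for $\phi=1$, integration by parts gives
$$\int j_t\cdot\nabla\phi\,d\rho=\int\phi\,\{\partial_tg_t(\zeta^p)+R_t\}\,d\rho,$$
where
$$R_t=\sum_kJ_{t,k}(\zeta^p)\cdot\xi[\lambda\beta_k-\alpha_k]-\sum_{k,l}\operatorname{tr}\Big\{\partial_lJ_{t,k}(\zeta^p)\big(\nabla\xi[\alpha_l]\nabla\xi[\beta_k]^T-1_{k=l}I_r\big)\Big\}.$$
By Lemma 2(a) and (c), both $\sup_t\|R_t\|_2$ and $\sup_t|1-\int g_t(\zeta^p)\,d\rho|$ have upper limit $O(\epsilon)$. For small $\epsilon$ and large $p$, the function
$$h_t=\frac{g_t(\zeta^p)+\delta+1-\int g_t(\zeta^p)\,d\rho}{1+\delta}$$
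is thus a probability density, bounded below by $(g_t(\zeta^p)+\delta/2)/(1+\delta)$. It solves the continuity equation with flux
$$\frac{j_t-\nabla A^{-1}(R_t-\int R_t\,d\rho)}{1+\delta}.$$
By (2) and (4),
$$W_2(h_0\rho,h_1\rho)\le\Big(\int_0^1\!\!\int\frac{|j_t|^2}{g_t(\zeta^p)+\delta/2}\,d\rho\,dt\Big)^{1/2}+\sqrt{2K/\delta}\,\sup_t\|R_t\|_2 .$$

We have $\int\lambda\beta_k\beta_l\,d\sigma=q_k1_{k=l}+O(\epsilon)$. Let $p\to\infty$ and then $\epsilon\to0$. By Lemma 2 and (12), the right side has upper limit at most $\sqrt{1+2\delta}\,\mathsf W$. In the same limit, $\|h_y-d\mu_y/d\rho\|_2\le(M+2)\delta$. Lemma 1(a) bounds the two endpoint errors by a constant times $\sqrt\delta$. Letting $\delta\to0$ proves the upper bound.

### B.3 Convergence of the coupling

By the upper bound, $E|D|^2$ is bounded. Hence $(\xi(X_0),\xi(X_1),|D|)$ is tight. Let $(z,z',\ell)$ be any subsequential limit in law. Its first two marginals are $\gamma_0$ and $\gamma_1$.

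Apply Gram–Schmidt to $\varphi_1,\varphi_2,\dots$ in $L^2(\lambda\sigma)$. This gives a finite or infinite orthonormal basis $\psi_k\in\mathcal P_0$. Put
$$\mathcal J_m=\nabla(\xi[\psi_k])_{k\le m},\qquad \Delta_m=\big(\xi[\psi_k](X_1)-\xi[\psi_k](X_0)\big)_{k\le m}.$$
By (8),
$$\Delta_m=\int_0^1\mathcal J_m(X_t)D\,dt .$$
Lemmas 1(b) and 2(c) show that $\int_0^1\|\mathcal J_m(X_t)\|^2dt\to1$ in probability. Therefore $\sum_k|(z'-z)[\psi_k]|^2\le\ell^2$ almost surely.

If $\varphi\in\mathcal P_0$ vanishes $\sigma$-almost everywhere, then $z[\varphi]=z'[\varphi]=0$ almost surely. So the last sum equals $\|z'-z\|_*^2$, and along the subsequence
$$\mathsf W^2\le E\|z'-z\|_*^2\le E\ell^2\le\liminf E|D|^2\le\limsup E|D|^2\le\mathsf W^2 .$$
All these inequalities are equalities. Uniqueness gives $z'=\mathsf Tz$, which proves (b). It also follows that $|D|^2$ is uniformly integrable.

### B.4 The map and the displacement matrix

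We have
$$E\int_0^1|\mathcal J_m(X_t)D-\Delta_m|^2dt=E\int_0^1|\mathcal J_m(X_t)D|^2dt-E|\Delta_m|^2 .$$
By uniform integrability, the upper limit of the right side is at most $E\sum_{k>m}|(\mathsf Tz-z)[\psi_k]|^2$. This bound vanishes as the basis is exhausted, while the left side is nondecreasing in $m$. Hence the left side tends to zero for every fixed $m$.

By (3), the entries of $\mathcal J_m$ are bounded in $H^1(\rho)$, uniformly in $p$. So (8) gives $E\|\mathcal J_m(X_t)-\mathcal J_m(X_0)\|=O(t)$, again uniformly in $p$. Average over $t\in[0,s]$, let $p\to\infty$, and then let $s\to0$. We obtain $\mathcal J_m(X_0)D-\Delta_m\to0$ in probability. Consequently, for all $j\ge1$,
$$\nabla\xi_j(X_0)D-\{\xi_j(X_1)-\xi_j(X_0)\}\to0\quad\text{in }L^2.\tag{13}$$
Here we used uniform integrability, and the fact that $\sigma$-null elements of $\mathcal P_0$ contribute nothing in the limit, by Lemma 2.

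Expand the square on the left of Theorem 1(c). The term $E|D|^2$ tends to $E\|\mathsf D\|_{\mathbb H}^2$. By (13), part (b) and (5), the cross term tends to $-2E\langle\mathsf D,\sum_j u_j\varphi_j\rangle_{\mathbb H}$. By Lemma 2(a) and (c), the last term tends to $E\|\sum_j u_j\varphi_j\|_{\mathbb H}^2$. Functions of the form $\sum_j u_j\varphi_j$ are dense in $L^2(\gamma_0;\mathbb H)$. This proves (c).

Choose the $u_j$ so that the limit in (c) is at most $\epsilon^2$. Note that $C_{\lambda\varphi_j}=C_{j-1}-C_j$. By Lemma 2(d), uniformly over unit vectors $w$, the variable $w^TD$ is within $\epsilon+o(1)$ in $L^2$ of
$$\sum_jw^T(C_{j-1}-C_j)B\,u_j(\xi(X_0)).$$
Taking second moments gives
$$\limsup\Big\|\Sigma-\sum_{j,k}(C_{j-1}-C_j)B\,E_{\gamma_0}[u_ju_k^T]\,B^T(C_{k-1}-C_k)\Big\|\le\epsilon(2\mathsf W+\epsilon).$$
This proves (d). ∎

## C Proof of Theorem 2

By Theorem 1(b) and the moment bounds,
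$$B^T\Sigma B\to\Sigma_\infty:=E_{\gamma_0}\big[((\mathsf Tz)_0-z_0)((\mathsf Tz)_0-z_0)^T\big].$$

**Lemma 3.** *Under (H.3) or (H.4), the matrix $\Sigma_\infty$ is positive definite.*

*Proof.* Suppose $b^T\Sigma_\infty b=0$ for a unit vector $b$. Then $b^Tz_0$ has the same law in both classes, which contradicts (H.3).

Now assume (H.4), so that $\gamma_0,\gamma_1,\gamma$ have the same null sets. Rotate so that $b=e_1$. Write $v=z_0^1$ and $\omega=(z_j^1-c_jv)_j$, and let $w$ collect components $2,\dots,r$ of $z$. These three variables are independent under $\gamma$. In both classes, $\omega$ keeps its law and is independent of $(v,w)$.

In the optimal coupling, replace $\omega$ and $\omega'$ by one common independent copy. Since $v'=v$, this does not increase the cost. By uniqueness,
$$\mathsf T(v,\omega,w)=(v,\omega,S(v,w))$$
for some map $S$.

We next show that $S$ does not depend on $v$. Let $h=(c_je_1)_j$, and let $h'=h_{\varphi_j,a}$ be as in B.1, with $a\ge2$ and $j\ge1$. Under $\gamma$ we can write $z=vh+th'+z^\circ$, with independent terms. For almost every $z^\circ$, the map
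$$(v,t)\mapsto\big(\langle\mathsf Tz-z^\circ,h\rangle_*,\ \langle\mathsf Tz-z^\circ,h'\rangle_*\big)$$
is cyclically monotone on a subset of $\mathbb R^2$ of full measure. By Rockafellar's theorem it is almost everywhere the gradient of a finite convex function. Its first component is $\kappa v$, so its second component, $(\mathsf Tz-z^\circ)_j^a$, depends only on $t$. Hence $S=S(w)$.

Let $\bar f_y$ be the Gaussian average of $f_y$ over $v$, and put $g_y=f_y-\bar f_y$. By (H.4), $g_0\ne0$. The product form of $\mathsf T$ gives $\mathsf T_\#(\bar f_0\gamma)=\bar f_1\gamma$. Thus
$$\mathsf T_\#(g_0\gamma)=g_1\gamma,\qquad \pi_0g_0+\pi_1g_1=0.\tag{14}$$
By injectivity, $\mathsf T_\#(|g_0|\gamma)=|g_1|\gamma$. Comparing masses gives $\pi_0=\pi_1$. So $g_1=-g_0$, and $\mathsf T$ preserves the measure $\nu=|g_0|\gamma\le M\gamma$.

Put $\nu_n=\nu\wedge n\gamma_0$, which increases to $\nu$. Restrictions of optimal plans are optimal [23, Theorem 4.6], so $\mathsf T$ is optimal from $\nu_n$ to $\mathsf T_\#\nu_n$. Both measures are at most $\nu$. After removing their common part, the remaining mass $a_n$ therefore tends to zero.

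Talagrand's inequality [22, 9] bounds the squared Cameron–Martin transport distance to $\gamma$ by twice the relative entropy. Our cost is at most $K$ times the squared Cameron–Martin norm. Leaving the common part in place, we obtain
$$\int\|\mathsf Tz-z\|_*^2\,d\nu_n\le8Ka_n\log(M/a_n)\to0 .$$
Thus $\mathsf T$ is the identity $\nu$-almost everywhere. Now (14) gives $g_0=g_1=-g_0$, a contradiction. ∎

The functions $\varphi\in C([0,\infty])$ with $p^{-1}\|C_\varphi-(\int\varphi\,d\sigma_p)I\|_F^2\to0$ form a uniformly closed linear space. By the Stone–Weierstrass theorem, (7) is therefore equivalent to
$$p^{-1}\|Q_j\|_F^2\to0\ \text{ for all }j\ge1,\qquad Q_j:=C_j-p^{-1}(\operatorname{tr}C_j)I.\tag{15}$$

Since $E_B\|Q_jB\|_F^2=(r/p)\|Q_j\|_F^2$, Theorem 1(d) shows that (i) implies (ii). Under (ii), $\|\Sigma-B\Sigma_\infty B^T\|\to0$ along our subsequences. Lemma 3 and the Davis–Kahan theorem then give (iii). Statement (iv) is a special case of (iii).

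It remains to show that (iv) implies (15). Fix $j$, and write $Q=Q_j$ and $\theta=B\in\mathbb R^p$. Note that $\|Q\|\le1$. For every link in (iv), we have $|\Sigma\theta-\|\Sigma\|\theta|\to0$, and $\|\Sigma\|$ is bounded in probability. Also $\theta^TQ\theta\to0$ by (11). Hence
$$\theta^TQ\Sigma\theta\to0.\tag{16}$$

*Step 1: linearization, uniformly in $p$.* For a function $h$ with $Eh(Z)=0$, put
$$\bar h=h(\xi_0)-\int h(\xi_0)\,d\rho,\qquad u=A^{-1}\bar h,\qquad S_h=\int\nabla u\nabla u^Td\rho,\qquad e=\operatorname{tr}S_h .$$
First let $h$ be bounded, continuous and nonconstant, so that $e\le K\|h\|_\infty^2$. Take $\eta=(1+\epsilon h)/2$ with $\epsilon$ small. Then $\mu_1-\mu_0=\epsilon'\bar h\rho$ with $\epsilon'\to2\epsilon$. Eventually both class densities lie in $[1-\delta,1+\delta]$, where $\delta=2\epsilon\|h\|_\infty$. By (2) and (8),
$$E|D|^2\le\frac{\epsilon'^2e}{1-\delta},\qquad \int_0^1E[\nabla u(X_t)\cdot D]\,dt=\epsilon'e.\tag{17}$$

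Put $\bar S=\int_0^1E[\nabla u\nabla u^T(X_t)]\,dt$. Lemma 1(b) gives $\bar S\preceq(1+\delta)S_h$. The Cauchy–Schwarz inequality and (17) give $\operatorname{tr}\bar S\ge(1-\delta)e$. Thus $\|\bar S-S_h\|\le3\delta e$. Expanding the square and using (17) also gives
$$\int_0^1E|D/\epsilon'-\nabla u(X_t)|^2dt=O(\delta)e .$$
Consequently $\|\Sigma/\epsilon'^2-S_h\|=O(\sqrt\delta)e$. Since $\epsilon$ is arbitrary, (16) implies
$$\theta^TQS_h\theta\to0.\tag{18}$$
By (4) and Lemma 2(a), approximation in $L^2(\gamma_{(1)})$ extends (18) to each monic Hermite polynomial $h=H_n$, $n\ge1$.

*Step 2: evaluating the limit.* The signed measure $\varphi\mapsto p^{-1}\operatorname{tr}(QC_\varphi)$ is dominated in absolute value by $\sigma_p$. Along a further subsequence it converges weakly to $q\sigma$, with $|q|\le1$. Then $p^{-1}\|Q\|_F^2\to\int\varphi_jq\,d\sigma$, so it suffices to prove $q=0$. By Lemma 2(d) and (11), after another extraction we have, for $\varphi\in\mathcal P_0$,
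$$\theta\cdot\nabla\xi[\varphi]\to\int\lambda\varphi\,d\sigma,\qquad Q\theta\cdot\nabla\xi[\varphi]\to\int\lambda\varphi q\,d\sigma.\tag{19}$$
Both convergences are bounded and hold in $L^2(\rho)$.

For a symmetric kernel $\Psi\in\mathcal P^{\otimes n}$, let $\mathcal I_n(\Psi)$ be the associated Wick polynomial on $\mathcal Z$. Thus $E_\gamma\mathcal I_n(\Psi)^2=n!\int\Psi^2d\sigma^{\otimes n}$ and $\mathcal I_n(1)=H_n(z_0)$. Put $s_n=\lambda_1+\dots+\lambda_n$. For symmetric $\Psi\in\mathcal P_0^{\otimes n}$, we claim that
$$\|A\{\mathcal I_n(\Psi)(\xi)\}-\mathcal I_n(s_n\Psi)(\xi)\|_2\to0.\tag{20}$$
By polarization, take $\Psi=\varphi^{\otimes n}$. Then $\mathcal I_n(\Psi)=\Phi(z[\varphi])$ for a scaled Hermite polynomial $\Phi$, and
$$A\{\Phi(\xi[\varphi])\}=\Phi'(\xi[\varphi])\,\xi[\lambda\varphi]-\Phi''(\xi[\varphi])\,|\nabla\xi[\varphi]|^2 .$$
Replacing $|\nabla\xi[\varphi]|^2$ by its limit $\int\lambda\varphi^2d\sigma$ gives exactly $\mathcal I_n(s_n\Psi)(\xi)$. This proves (20).

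Choose $\Psi$ with $s_n\Psi$ close to $1$ in $L^2(\sigma^{\otimes n})$. This is possible by truncating $1/s_n$ and using the density of $\mathcal P_0$ in $L^2((1+\lambda)^2\sigma)$. By (20), (4) and Lemma 2(a), the function $u$ associated with $H_n$ satisfies
$$\limsup\|\nabla u-\nabla\{\mathcal I_n(\Psi)(\xi)\}\|_2^2\le Kn!\int(1-s_n\Psi)^2d\sigma^{\otimes n}.$$
By (19) and Lemma 2(a), the integral of the product of the derivatives of $\mathcal I_n(\Psi)(\xi)$ along $Q\theta$ and $\theta$ tends to
$$n\,n!\int\Big(\int\lambda_1q(\lambda_1)\Psi\,d\sigma(\lambda_1)\Big)\Big(\int\lambda_1\Psi\,d\sigma(\lambda_1)\Big)\,d\sigma^{\otimes(n-1)} .$$
Let $s_n\Psi\to1$, and write $\tilde g(s)=\int\lambda g(\lambda)(\lambda+s)^{-1}d\sigma(\lambda)$. From (18) we conclude that
$$\int\tilde q(s)\,\tilde 1(s)\,\sigma^{*k}(ds)=0\quad\text{for all }k\ge0.\tag{21}$$

*Step 3: inversion.* The function $\tilde g$ is the Laplace transform of $m_g(t)=\int\lambda e^{-\lambda t}g\,d\sigma$, which is integrable for bounded $g$. With $c(t)=\int e^{-\lambda t}d\sigma$, equation (21) reads
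$$\int_0^\infty(m_q*m_1)(t)\,c(t)^k\,dt=0\quad\text{for all }k\ge0 .$$
The function $c$ is a homeomorphism from $[0,\infty)$ onto $(0,1]$. The Weierstrass theorem gives $m_q*m_1=0$, and so $\tilde q\,\tilde1=0$. Since $\tilde1>0$, we have $\tilde q=0$. Two applications of uniqueness for Laplace transforms give $q=0$. ∎

## D Proof of Theorem 3

For $s\in[0,1]$ and a unit vector $b\in\mathbb R^r$, consider the variable
$$s\,b^TZ+\sqrt{1-s^2}\,N,$$
where $N$ is an independent standard Gaussian. Let $\Omega(s,b)$ be the squared $W_2$ distance between its laws under $Z\sim f_0\gamma_{(r)}$ and $Z\sim f_1\gamma_{(r)}$. This function is continuous. It is positive for $s>0$, by (H.3) and the injectivity of Gaussian convolution. Put
$$s_0=\frac{\min(\varepsilon,1/2)}{\sqrt r},\qquad \tau_0=\frac12\min_{s_0\le s\le1,\ |b|=1}\Omega(s,b)>0,$$
and fix $\tau\le\tau_0$.

The number of columns of $U$ is at most $\operatorname{tr}\Sigma/\tau$. Theorem 1(a) and (b) give the stated bound, with $c_\eta=1+KW_2^2(f_0\gamma_{(r)},f_1\gamma_{(r)})$.

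Fix a realization as in Lemma 2. It suffices to show that every subsequence has a further one along which the conclusion eventually holds. We may thus assume that $U$ has a fixed number $m$ of columns, that $U^TB\to\Lambda$, and that $(U^TX,B^TX)$ converges in law to some $(G,Z)$ when $X\sim\rho$.

*Step 1: the retained coordinates are Gaussian.* Let $\mathcal E$ be the diagonal matrix of retained eigenvalues, so that $U=\Sigma U\mathcal E^{-1}$. By Theorem 1(d), for every $\epsilon>0$ we eventually have
$$\|U-H\Theta\|\le\epsilon/\tau,\qquad \Theta=\mathcal MH^TU\mathcal E^{-1}.$$
The matrix $\Theta$ has fixed size and bounded norm. By Lemma 2(b), the law of $(G,Z)$ is within $W_2$ distance $\sqrt m\,\epsilon/\tau$ of a centered Gaussian law. Since $\epsilon$ is arbitrary, it is itself centered Gaussian.

The moment bounds show that $G$ and $Z$ are standard, with $EGZ^T=\Lambda$. By the Lusin argument of Lemma 2, the class-conditional laws converge to the law of $(G,Z)$ weighted by $f_y(Z)$.

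*Step 2: little of the index is discarded.* Let $s^2$ be the largest eigenvalue of $I_r-\Lambda^T\Lambda$, with unit eigenvector $b$. Suppose $s\ge s_0$, and put $w=(I-UU^T)Bb$. Then
$$|w|\to s,\qquad B^Tw\to s^2b,\qquad w^T\Sigma w\le\tau|w|^2 .$$
By Step 1, in each class $w^TX/|w|$ converges in law to $s\,b^TZ+\sqrt{1-s^2}\,N$. Projecting the optimal coupling on $w/|w|$ gives $\Omega(s,b)\le\tau$. This contradicts the choice of $\tau_0$. Hence $s<s_0$, and $\Lambda$ has rank $r$.

*Step 3: the second pass.* The conditional law of $Z$ given $G$ depends only on $\Lambda^TG$. So in each limit class, $G$ has independent components in $\mathcal S(\Lambda)$ and $\mathcal S(\Lambda)^\perp$, and the latter component is standard Gaussian. The Brenier map between the limit classes therefore fixes that component. Its displacement matrix $\Sigma_\infty'$ vanishes on $\mathcal S(\Lambda)^\perp$.

For a unit vector $e\in\mathcal S(\Lambda)$, we have $|\Lambda^Te|\ge\sqrt{1-s_0^2}\ge s_0$. Projecting the coupling on $e$ gives $e^T\Sigma_\infty'e\ge2\tau_0$.

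Optimal plans are stable under weak convergence in the fixed dimension $m$ [23, Theorem 5.20]. With the moment bounds, this gives $\Sigma'\to\Sigma_\infty'$. Thus $\Sigma'$ eventually has exactly $r$ eigenvalues above $\tau$, and $\mathcal S(U')\to\mathcal S(\Lambda)$. Therefore
$$\|\sin(\widetilde V,B)\|_F^2=r-\|U'^TU^TB\|_F^2\ \longrightarrow\ \operatorname{tr}(I_r-\Lambda^T\Lambda)<rs_0^2\le\varepsilon^2 .$$
This completes the proof. ∎
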